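# Optimal FI rate for averaged LMC over deterministic schedules

Claude

*Autonomous unpublished manuscript*

## 1 Setting and main results

The target is $\pi\propto\exp(-V)$ on $\mathbb R^d$, and we assume only that

$$V\in C^2(\mathbb R^d)\,,\qquad \int \mathrm e^{-V}<\infty\,,\qquad \sup_{x}\|\nabla^2V(x)\|_{\mathrm{op}}\le\beta\,.\tag{1.1}$$

A *schedule* $\mathsf S$ with $N$ steps consists of a grid $0=t_0<t_1<\dots<t_N$, with step sizes $h_n:=t_{n+1}-t_n$, and a Borel probability measure $\nu$ on $[0,t_N]$. Langevin Monte Carlo (LMC) on this grid starts from $\hat X_0\sim\mu_0$ and is given, together with its interpolation, by

$$\hat X_{t_n+s}=\hat X_{t_n}-s\,\nabla V(\hat X_{t_n})+\sqrt2\,(B_{t_n+s}-B_{t_n})\,,\qquad 0\le s\le h_n\,,\tag{1.2}$$

where $B$ is a standard Brownian motion. The output is the value of $\hat X$ at an independent time drawn from $\nu$. Its law and its worst-case relative Fisher information are

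$$\bar\mu_{\mathsf S}:=\int\operatorname{law}(\hat X_t)\,\nu(\mathrm dt)\,,\qquad \mathcal R(\mathsf S):=\sup_{\substack{V\text{ satisfies (1.1)}\\ \mathsf{KL}(\mu_0\|\pi)\le K_0}}\mathsf{FI}(\bar\mu_{\mathsf S}\,\|\,\pi)\,.\tag{1.3}$$

Schedules are deterministic. They may depend on $N,d,\beta,K_0$, but not on $V$, on $\mu_0$, or on the trajectory. There is no restriction on the size of the steps, and $\nu$ may have atoms. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

The first theorem identifies the best guarantee over all schedules, for all values of the parameters.

**Theorem 1.1 (Optimal rate over schedules).** For every $N,d\ge1$ and $K_0,\beta>0$,

$$\inf_{\mathsf S\text{ with }N\text{ steps}}\mathcal R(\mathsf S)\asymp\beta\max\Big\{\frac{K_0}{N}\,,\ \Big(\frac{dK_0^2}{N^2}\Big)^{1/3},\ \frac{\sqrt{dK_0}}{N}\Big\}\,.\tag{1.4}$$

For comparison, let $\mathsf S_{N,h}$ be the usual schedule, with constant step $h$ and uniform $\nu$. The analysis of [BCE+22], in the form given in [Che26, Theorem 11.2.1], yields

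$$\mathcal R(\mathsf S_{N,h})\le\frac{2K_0}{Nh}+6\beta^2dh\qquad\text{for }0<h\le\frac1{4\beta}\,.\tag{1.5}$$

The closest earlier work is [Avg26], whose Theorem 1.1 shows that

$$\mathcal R(\mathsf S_{N,h})\gtrsim\max\Big\{K_0\min\Big\{\beta,\frac1{Nh}\Big\},\ \beta^2dh\Big\}\tag{1.6}$$

when $\beta h$ is below a universal constant, and that $\mathcal R(\mathsf S_{N,h})\gtrsim\beta d$ otherwise. For small $\varepsilon$, the usual schedule therefore needs order $\beta^2dK_0/\varepsilon^4$ steps to reach Fisher information $\varepsilon^2$. By Theorem 1.1, a better schedule improves the exponents of both $d$ and $\varepsilon$.

**Corollary 1.1.** If $0<\varepsilon^2\le\beta\min\{K_0,d\}$, the least $N$ for which some schedule with $N$ steps has $\mathcal R(\mathsf S)\le\varepsilon^2$ satisfies

$$N\asymp\frac{\beta^{3/2}\sqrt d\,K_0}{\varepsilon^3}\,.\tag{1.7}$$

The lower bound in Theorem 1.1 follows from estimates valid for each individual schedule. They involve the concentration of the output time and the number of steps taken shortly before it:

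$$\omega:=\sup_{t\ge0}\nu([t,t+\beta^{-1}])\,,\qquad n_\ell(t):=1+\#\{k\ge1: t-\ell<t_k<t\}\,.$$

**Theorem 1.2 (Lower bounds for every schedule).** Every schedule with $N$ steps satisfies, for all $0<\ell\le1/\beta$,

$$\mathcal R(\mathsf S)\gtrsim\beta K_0\max\{\omega,1/N\}\,,\tag{1.8}$$

$$\mathcal R(\mathsf S)\gtrsim\frac{\min\{K_0,d\}}{\ell}\,\nu([0,\ell])^2\,,\tag{1.9}$$

$$\mathcal R(\mathsf S)\gtrsim\beta^2d\ell\,\Big(\int_{[\ell,\infty)}\frac{\nu(\mathrm dt)}{n_\ell(t)}\Big)^2.\tag{1.10}$$

This contains Theorem 1.1 of [Avg26]. Indeed, $\mathsf S_{N,h}$ has $\omega=\min\{1,1/(\beta Nh)\}$, and (1.10) with $\ell=\min\{h/2,1/\beta\}$ gives $\mathcal R(\mathsf S_{N,h})\gtrsim\beta d\min\{\beta h,1\}$.

The upper bound comes from an explicit schedule. Given $\tau>0$ and an integer $J\ge1$, a *cycle* consists of stages $j=0,1,\dots,J$, where

$$\text{stage }j\text{ takes }2^{J-j}\text{ steps of size }2^{-J}4^{-j}\tau\,.\tag{1.11}$$

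The *cyclic schedule* $\mathsf S^{\mathrm{cyc}}$ runs $M$ cycles and takes $\nu$ uniform on their $M$ terminal times. It has $M(2^{J+1}-1)$ steps.

**Theorem 1.3 (Cyclic schedule).** There is a universal $\tau_\star>0$ such that, for all integers $J,M\ge1$ and all $0<\tau\le\tau_\star/\beta$,

$$\mathcal R(\mathsf S^{\mathrm{cyc}})\lesssim\frac{K_0}{M\tau}+\frac{\beta^2d\tau}{4^J}\,.\tag{1.12}$$

The cyclic schedule changes both the steps and the averaging measure. Changing only one of them gains at most a constant factor.

**Corollary 1.2.** Consider either the $N$-step schedules with constant step size and arbitrary $\nu$, or those with arbitrary step sizes and $\nu$ uniform on $[0,t_N]$. Over each of these two classes,

$$\inf_{\mathsf S}\mathcal R(\mathsf S)\asymp\beta\max\Big\{\frac{K_0}N,\ \sqrt{\frac{dK_0}{N}}\Big\}\,.\tag{1.13}$$

These lower bounds concern LMC on deterministic grids. They do not cover random or adaptive grids, and they are not oracle lower bounds, for which see [CGLL23]. Algorithms based on the proximal sampler [CW26] can reach Fisher information $\varepsilon^2$ with $\widetilde O(\beta d^{1/3}K_0/\varepsilon^2)$ queries [CCRZ26]. Corollary 1.1 shows that no deterministic schedule gives LMC this dependence on $\varepsilon$ or on $d$.

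## 2 Stein bounds and periodic targets

The change of variables $(x,t)\mapsto(\sqrt\beta\,x,\beta t)$ preserves the form of (1.2) and the KL divergence, and it divides Fisher information by $\beta$. **From now on, $\beta=1$.** We write $\mathcal P_2$ for the laws with finite second moment.

If $\mu$ has a density in $W^{1,1}_{\mathrm{loc}}$, then $\mathsf{FI}(\mu\,\|\,\pi)=\mathbb E_\mu\|\nabla\log\mu+\nabla V\|^2$; otherwise it is infinite. Put $\mathcal A\Phi:=\operatorname{div}\Phi-\langle\nabla V,\Phi\rangle$. Integration by parts and the Riesz representation theorem give the standard formula

$$\mathsf{FI}(\mu\,\|\,\pi)=\sup_{\Phi\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\mathbb E_\mu\big[2\mathcal A\Phi-\|\Phi\|^2\big]\,.\tag{2.1}$$

In particular, $\mathsf{FI}(\cdot\,\|\,\pi)$ is convex and weakly lower semicontinuous.

**Lemma 2.1 (Stein bounds).** Let $\mu\in\mathcal P_2$, and let $\Phi$ be a $C^1$ vector field with bounded derivative. Then

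$$\mathsf{FI}(\mu\,\|\,\pi)\ge\mathbb E_\mu\big[2\mathcal A\Phi-\|\Phi\|^2\big]\,.\tag{2.2}$$

If $\|\Phi\|^2\le d$ everywhere, then $\mathsf{FI}(\mu\,\|\,\pi)\ge(\mathbb E_\mu\mathcal A\Phi)^2/d$. Moreover,

$$\mathbb E_\mu\|\nabla V\|^2\le\mathsf{FI}(\mu\,\|\,\pi)+2d\,.\tag{2.3}$$

*Proof.* Cut off and mollify $\Phi$ in (2.1). Both $\Phi$ and $\nabla V$ grow at most linearly, so dominated convergence gives (2.2). For the second claim, multiply $\Phi$ by $\mathbb E_\mu\mathcal A\Phi/d$. For the third, take $\Phi=-\nabla V$ and use $\Delta V\le d$. □

The next lemma lets us compute on a circle. The use of a Stein bound on a periodic potential with vanishing quadratic confinement is taken from [Avg26, Section 4].

**Lemma 2.2 (Periodic instances).** Let $u,\phi$ be smooth functions on a circle $\mathbb R/(L\mathbb Z)$, with $\sup|u''|<1$ and $|\phi|\le1$. Let $p\propto\mathrm e^{-u}$, and let $p_0$ be a smooth positive density on the circle with $d\,\mathsf{KL}(p_0\,\|\,p)<K_0$. If $\Theta$ is the process (1.2) on the circle, with potential $u$ and $\Theta_0\sim p_0$, then

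$$\mathcal R(\mathsf S)\ge d\,\Big(\int\mathbb E\big[(\phi'-u'\phi)(\Theta_t)\big]\,\nu(\mathrm dt)\Big)^2.\tag{2.4}$$

*Proof.* Extend all functions periodically to $\mathbb R$. For small $\alpha>0$, take

$$V(x)=\sum_{i=1}^d\Big[u(x_i)+\frac\alpha2x_i^2\Big]\,,\qquad\mu_0(x)\propto\prod_{i=1}^dp_0(x_i)\,\mathrm e^{-\alpha x_i^2/2}\,.$$

This $V$ satisfies (1.1). By Poisson summation, the density of $\mathcal N(0,\alpha^{-1})$ modulo $L$ converges uniformly to $1/L$ as $\alpha\searrow0$. Hence each marginal of $\mu_0$, reduced modulo $L$, converges to $p_0$ in total variation. The likelihood ratio of one marginal of $\mu_0$ to that of $\pi$ is $c_\alpha p_0/p$ with $c_\alpha\to1$. Thus $\mathsf{KL}(\mu_0\,\|\,\pi)\to d\,\mathsf{KL}(p_0\,\|\,p)$, and the instance is admissible for small $\alpha$.

Let $Y$ be the first coordinate of $\hat X$. Let $Y'$ be the scheme on $\mathbb R$ with potential $u$ and the same initial value and noise. In the following estimates, constants may depend on everything except $\alpha$. Since $\mathbb E|Y_0|=O(\alpha^{-1/2})$ and $u'$ is bounded, $\sup_{t\le t_N}\mathbb E|Y_t|=O(\alpha^{-1/2})$. Grönwall's inequality then gives $\sup_{t\le t_N}\mathbb E|Y_t-Y'_t|=O(\alpha^{1/2})$. Also, the law of $Y'_t$ modulo $L$ converges to that of $\Theta_t$ in total variation, uniformly in $t$. Therefore, uniformly in $t\le t_N$,

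$$\mathbb E\big[\phi'(Y_t)-(u'(Y_t)+\alpha Y_t)\,\phi(Y_t)\big]\longrightarrow\mathbb E\big[(\phi'-u'\phi)(\Theta_t)\big]\,.$$

Apply Lemma 2.1 with $\Phi(x)=(\phi(x_1),\dots,\phi(x_d))$ and let $\alpha\searrow0$. □

## 3 The finite-time terms

### 3.1 A rare descent

We place a small amount of mass near the top of a tall hill, at a position chosen so that it slides down during a prescribed time window. The rescaling which relates Fisher information to squared gradients is in the spirit of the reduction from non-convex optimization in [CGLL23].

Let $U\in C^2(\mathbb R)$ be the even function determined by

$$U''(x)=\max\{-1,\min\{1,|x|-4\}\}\,,\qquad U(8)=0\,.$$

Then $U'(x)=-x$ on $[0,3]$, $U'\in[-7/2,-3]$ on $[3,5]$, and $U'(x)=x-8$ on $[5,\infty)$. Consequently,

$$U(x)\ge\frac{(|x|-8)^2}{16}\ \text{ on }\mathbb R\,,\qquad U\le28\ \text{ on }[0,8]\,,\qquad|U'|\ge1\ \text{ on }[1,7]\cup[9,\infty)\,.\tag{3.1}$$

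Let $x^z$ denote interpolated gradient descent on the given grid:

$$x^z(0)=z\,,\qquad x^z(t_n+s)=x^z(t_n)-s\,U'(x^z(t_n))\,,\quad0\le s\le h_n\,.$$

**Lemma 3.1.** For every $z\in(0,1]$,

$$\mathcal R(\mathsf S)\ge\frac{K_0}{28}\int U'(x^z(t))^2\,\nu(\mathrm dt)\,.\tag{3.2}$$

*Proof.* For large $R$, let $\pi_R\propto\mathrm e^{-V_R}$, where

$$V_R(x):=R^2U(x_1/R)+\frac12\sum_{i\ge2}x_i^2\,.$$

This potential satisfies (1.1). By (3.1) and the formula $U(x)=(x-8)^2/2$ for $x\ge8$, the normalizing constant $\int\mathrm e^{-R^2U(y/R)}\,\mathrm dy$ lies between two positive universal constants.

Put $\lambda_R:=\mathcal N(Rze_1,I_d)$. Since $U''\le1$, we have $\mathbb E_{\lambda_R}[R^2U(x_1/R)]\le R^2U(z)+1/2$. Thus $\mathsf{KL}(\lambda_R\,\|\,\pi_R)\le28R^2+C$ for a universal $C$. By convexity of KL, the initialization

$$\mu_0:=(1-q_R)\,\pi_R+q_R\,\lambda_R\,,\qquad q_R:=\frac{K_0}{28R^2+C}\,,$$

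is admissible for large $R$.

Let $Y_t$ be the first coordinate of $\hat X_t$ divided by $R$. For every $y\in\mathbb R$, Grönwall's inequality gives the pathwise bound

$$\sup_{t\le t_N}|Y_t-x^y(t)|\le\mathrm e^{t_N}\Big(|Y_0-y|+\frac{\sqrt2}R\sup_{t\le t_N}|\langle B_t,e_1\rangle|\Big)\,.\tag{3.3}$$

Fix $\phi\in C_c^\infty(\mathbb R\setminus\{\pm8\})$. Applying (2.2) with $\Phi(x)=-R\,\phi(x_1/R)\,e_1$ gives

$$\mathcal R(\mathsf S)\ge\int\mathbb E\big[R^2(2U'\phi-\phi^2)(Y_t)-2\phi'(Y_t)\big]\,\nu(\mathrm dt)\,.\tag{3.4}$$

We let $R\to\infty$ with the schedule and $\phi$ fixed, and treat the two components of $\mu_0$ separately.

When $\hat X_0\sim\pi_R$, use (3.3) with $y=8\operatorname{sign}(Y_0)$, for which $x^y$ is constant. By (3.1), $\mathbb E|Y_0-y|^4=O(R^{-4})$. Markov's inequality gives $\mathbb P(Y_t\in\operatorname{supp}\phi)=O(R^{-4})$, uniformly in $t$. This component contributes $O(R^{-2})$ to (3.4).

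When $\hat X_0\sim\lambda_R$, (3.3) with $y=z$ shows that $Y_t\to x^z(t)$ in $L^1$, uniformly in $t$. Since $q_RR^2\to K_0/28$, we obtain

$$\mathcal R(\mathsf S)\ge\frac{K_0}{28}\int(2U'\phi-\phi^2)(x^z(t))\,\nu(\mathrm dt)\,.$$

Because $U'(\pm8)=0$, such functions $\phi$ approximate $U'$ uniformly on the compact range of $x^z$. This proves (3.2). □

*Proof of (1.8).* Define $\Gamma(t_n+s):=(1+s)\prod_{k<n}(1+h_k)$ for $0\le s\le h_n$. The function $\log\Gamma$ is increasing and $1$-Lipschitz, and $\Gamma(0)=1$.

Fix $t_*\in[0,t_N]$ and take $z=1/\Gamma(t_*)$. Since $U'(x)=-x$ on $[0,3]$ and $\mathrm e<3$, induction over the steps gives

$$x^z(t)=\Gamma(t)/\Gamma(t_*)\qquad\text{for }t\le\min\{t_*+1,t_N\}\,.$$

In particular, $x^z(t)\in[1,\mathrm e]$ on $[t_*,t_*+1]\cap[0,t_N]$. Lemma 3.1 yields

$$K_0\,\nu([t_*,t_*+1])\le28\,\mathcal R(\mathsf S)\,,\tag{3.5}$$

which is the bound involving $\omega$.

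Now take $t_*=t_n$. Then $x^z(t_n+s)=1+s$ for all $0\le s\le h_n$, however long the step is. By (3.1), $|U'(1+s)|\ge1$ unless $6<s<8$. Use Lemma 3.1 outside this exceptional interval, and cover the interval by two windows as in (3.5). This gives $K_0\,\nu([t_n,t_{n+1}])\le84\,\mathcal R(\mathsf S)$. At least one of the $N$ steps has $\nu$-mass at least $1/N$. □

### 3.2 An early-output obstruction

*Proof of (1.9).* Apply Lemma 2.2 on the circle of length $2\pi\sqrt\ell$, with

$$u=0\,,\qquad p_0(x)\propto1+a\cos\frac x{\sqrt\ell}\,,\qquad\phi(x)=\sin\frac x{\sqrt\ell}\,,\qquad a:=\sqrt{\tfrac12\min\{1,K_0/d\}}\,.$$

Here $\mathsf{KL}(p_0\,\|\,p)\le\chi^2(p_0\,\|\,p)=a^2/2<K_0/d$. On any grid, $\Theta_t=\Theta_0+\sqrt2B_t$, so

$$\mathbb E\,\phi'(\Theta_t)=\frac a{2\sqrt\ell}\,\mathrm e^{-t/\ell}\,.$$

This is positive for all $t$, and it is at least $a/(2\mathrm e\sqrt\ell)$ for $t\le\ell$. Substitution in (2.4) proves (1.9). □

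## 4 The discretization term

To handle arbitrary grids, we need an instance on which steps of every length create a bias of the same sign. We choose a periodic potential whose generator has an explicit eigenfunction. For $0\le\delta\le1/2$ and $\theta\in\mathbb R/(2\pi\mathbb Z)$, set

$$u_\delta(\theta):=\frac32\log(1+\delta\cos\theta)\,,\qquad b(\theta):=-u_\delta'(\theta)=\frac{3\delta\sin\theta}{2\,(1+\delta\cos\theta)}\,,$$

$$\psi(\theta):=\cos\theta+\frac\delta4\,(3+\cos2\theta)\,.$$

Then $|b|\le3\delta$ and $|b'|\le9\delta$. Since $\psi'=-(1+\delta\cos\theta)\sin\theta$, we have $b\psi'=-\frac{3\delta}4(1-\cos2\theta)$. Together with $\psi''=-\cos\theta-\delta\cos2\theta$, this gives

$$\psi''+b\psi'=-\psi\,.\tag{4.1}$$

**Lemma 4.1 (Accumulation of bias).** There are universal constants $c>0$ and $\delta_0\in(0,1/2]$ with the following property. Let $0<\delta\le\delta_0$, and let $\Theta$ be the process (1.2) on the circle, on any grid, with potential $u_\delta$ and initial density proportional to $\mathrm e^{-u_\delta}$. Then $m(t):=\mathbb E\,\psi(\Theta_t)$ is non-negative on $[0,t_N]$, and

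$$m(t)\ge\frac{c\delta}{n_1(t)}\qquad\text{for }1\le t\le t_N\,.\tag{4.2}$$

*Proof.* For $s\ge0$ and $Z\sim\mathcal N(0,1)$, define

$$D(s,\delta,\theta):=\mathbb E\,\psi\big(\theta+sb(\theta)+\sqrt{2s}\,Z\big)-\mathrm e^{-s}\psi(\theta)\,.$$

Explicitly, with $b=b(\theta)$,

$$D=\mathrm e^{-s}\,[\cos(\theta+sb)-\cos\theta]+\frac\delta4\,\big[3(1-\mathrm e^{-s})+\mathrm e^{-4s}\cos(2\theta+2sb)-\mathrm e^{-s}\cos2\theta\big]\,.$$

Write $\bar s:=\min\{s,1\}$. We claim that $|\partial_\delta^2D|\lesssim\bar s^2$ for all $s\ge0$, $0\le\delta\le1/2$, and $\theta$. For $s\ge1$, every power of $s$ produced by differentiation is multiplied by $\mathrm e^{-s}$ or $\mathrm e^{-4s}$, which proves the claim. For $s\le1$, note that $D$ is smooth, and that (4.1) gives $D=\partial_sD=0$ at $s=0$ for all $\delta$ and $\theta$. Hence $\partial_\delta^2D$ also vanishes to second order at $s=0$, and the claim follows by compactness.

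Since $D$ vanishes at $\delta=0$, Taylor's theorem in $\delta$ now gives

$$D(s,\delta,\theta)=\delta\,[f_0(s)+f_2(s)\cos2\theta]+O(\delta^2\bar s^2)\,,\tag{4.3}$$

with a universal constant in the remainder, where

$$f_0(s):=\frac34\int_0^sr\mathrm e^{-r}\,\mathrm dr\ge\frac{3\bar s^2}{8\mathrm e}\,,\qquad f_2(s):=\frac{\mathrm e^{-4s}-\mathrm e^{-s}+3s\mathrm e^{-s}}4=O(\bar s^2)\,.$$

Next, let $a_n:=|\mathbb E\,\mathrm e^{2\mathrm i\Theta_{t_n}}|$. The initial density is $(1+O(\delta))/(2\pi)$, so $a_0\le A\delta$ for a universal $A\ge3/2$. If $a_n\le A\delta$, then

$$a_{n+1}\le\mathrm e^{-4h_n}(a_n+6\delta h_n)\le A\delta\,\mathrm e^{-4h_n}(1+4h_n)\le A\delta\,.$$

Thus $|\mathbb E\cos2\Theta_{t_n}|\le A\delta$ for all $n$. Take expectations in (4.3) at $\theta=\Theta_{t_n}$. If $\delta_0$ is small enough, there is a universal $c'>0$ such that

$$m(t_n+s)\ge\mathrm e^{-s}\,m(t_n)+c'\delta\,\bar s^2\,,\qquad0\le s\le h_n\,.\tag{4.4}$$

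By (4.1), $\psi\,\mathrm e^{-u_\delta}=-(\psi'\mathrm e^{-u_\delta})'$, so $m(0)=0$. It follows from (4.4) that $m\ge0$.

Finally, let $1\le t\le t_N$, and let $t_k$ be the last grid point not exceeding $t-1$. The grid cuts $[t_k,t]$ into $n_1(t)$ intervals, each of which ends in $(t-1,t]$. Their lengths $s_i$ sum to at least $1$, so $\sum_i\bar s_i\ge1$. Iterating (4.4) and using Cauchy–Schwarz,

$$m(t)\ge\frac{c'\delta}{\mathrm e}\sum_i\bar s_i^2\ge\frac{c'\delta}{\mathrm e\,n_1(t)}\,.\qquad□$$

*Proof of (1.10).* Let $0<\ell\le1$ and $\delta:=\ell\min\{\delta_0,1/10\}$. Apply Lemma 2.2 with

$$u(x)=u_\delta(x/\sqrt\ell)\,,\qquad p_0=p\,,\qquad\phi(x)=\tfrac12\,\psi'(x/\sqrt\ell)\,.$$

The hypotheses hold because $|u''|\le9\delta/\ell<1$ and $|\phi|\le3/4$. By (4.1),

$$(\phi'-u'\phi)(x)=-\frac{\psi(x/\sqrt\ell)}{2\sqrt\ell}\,.$$

After dividing space by $\sqrt\ell$ and time by $\ell$, the process is that of Lemma 4.1 on the grid $(t_n/\ell)_n$. Hence

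$$\mathcal R(\mathsf S)\ge\frac{c^2\delta^2d}{4\ell}\,\Big(\int_{[\ell,\infty)}\frac{\nu(\mathrm dt)}{n_\ell(t)}\Big)^2.$$

Since $\delta\asymp\ell$, this is (1.10), and the proof of Theorem 1.2 is complete. □

## 5 A cyclic upper bound

We measure the error of each stage in $W_2$ and use the following stage to convert it into a Fisher information error. The conversion multiplies the previous Fisher information only by $\mathrm e^{O(t)}$, where $t$ is the length of the stage. It can therefore be repeated over all stages at the cost of one constant factor.

Let $P_t$ be the transition kernel of the Langevin diffusion $\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$, and let $Q_h$ be the kernel of one LMC step of size $h$. Both preserve $\mathcal P_2$. Abbreviate

$$\mathcal H(\mu):=\mathsf{KL}(\mu\,\|\,\pi)\,,\qquad\mathcal I(\mu):=\mathsf{FI}(\mu\,\|\,\pi)\,,\qquad\mathcal G(\mu):=\mathbb E_\mu\|\nabla V\|^2\,.$$

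### 5.1 Regularization by the diffusion

Synchronous coupling gives $W_2(\mu P_t,\rho P_t)\le\mathrm e^tW_2(\mu,\rho)$. If $X$ is either the diffusion or the process (1.2), started from $\mu\in\mathcal P_2$, then Grönwall's inequality gives

$$\|X_t-X_0\|_{L^2}\le\mathrm e^t\big(t\sqrt{\mathcal G(\mu)}+\sqrt{2dt}\big)\,.$$

Since $\nabla V$ is $1$-Lipschitz and $t\mathrm e^t<1/2$ for $t\le1/4$, it follows that

$$\mathcal G(\operatorname{law}X_t)\lesssim d+\mathcal G(\mu)\quad(t\le1)\,,\qquad\mathcal G(\mu)\lesssim d+\mathcal G(\mu P_t)\quad(t\le1/4)\,.\tag{5.1}$$

On $(\mathcal P_2,W_2)$, the functional $\mathcal H$ is geodesically $(-1)$-convex and has squared metric slope $\mathcal I$. The curve $t\mapsto\mu P_t$ is its gradient flow in the sense of the evolution variational inequality [AGS08, Sections 10.4 and 11.2]. These facts do not require $\pi\in\mathcal P_2$.

We use two known consequences, for $\mu,\rho\in\mathcal P_2$. The first is the a priori estimate [MS20, (3.13)]: if $t>0$, $a:=1-\mathrm e^{-t}$, and $\mathcal H(\rho)<\infty$, then

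$$\frac{\mathrm e^{-t}}2W_2^2(\mu P_t,\rho)+a\,[\mathcal H(\mu P_t)-\mathcal H(\rho)]+\frac{a^2}2\,\mathcal I(\mu P_t)\le\frac12W_2^2(\mu,\rho)\,.\tag{5.2}$$

The second is the HWI inequality [OV00, AGS08]:

$$\mathcal H(\rho)\le\mathcal H(\mu)+W_2(\mu,\rho)\sqrt{\mathcal I(\rho)}+\frac12W_2^2(\mu,\rho)\,.\tag{5.3}$$

The following estimates are also standard for gradient flows; compare [AGS08, Section 4.3].

**Lemma 5.1.** For $\mu,\rho\in\mathcal P_2$ and $0<t\le1/2$,

$$\mathcal H(\mu P_t)+\frac t4\,\mathcal I(\mu P_t)\le\mathcal H(\rho)+\frac{W_2^2(\mu,\rho)}t\,,\tag{5.4}$$

$$\mathcal I(\mu P_t)\le\mathrm e^{4t}\,\mathcal I(\rho)+\frac{4W_2^2(\mu,\rho)}{t^2}\,,\tag{5.5}$$

$$\mathcal I(\mu P_t)\lesssim\frac dt+\mathcal G(\mu)\,.\tag{5.6}$$

*Proof.* Since $a\ge t/2$, (5.4) follows from (5.2).

For (5.5), we may assume $\mathcal I(\rho)<\infty$, so that $\mathcal H(\rho)<\infty$ by (5.3). Put $w:=W_2(\mu P_t,\rho)$ and $\kappa:=2\mathrm e^{-t}-1$. Combining (5.2) with (5.3), applied to $\mu P_t$ and $\rho$, gives

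$$\frac{a^2}2\,\mathcal I(\mu P_t)\le\frac12W_2^2(\mu,\rho)+aw\sqrt{\mathcal I(\rho)}-\frac\kappa2w^2\le\frac12W_2^2(\mu,\rho)+\frac{a^2}{2\kappa}\,\mathcal I(\rho)\,.$$

The concave function $x\mapsto2x-1-x^4$ is non-negative at $\mathrm e^{-1/2}$ and at $1$, so $\kappa\ge\mathrm e^{-4t}$. This proves (5.5).

For (5.6), use (5.5) with $\rho=\mu*\mathcal N(0,tI_d)$. This law satisfies $W_2^2(\mu,\rho)\le dt$, $\mathbb E_\rho\|\nabla\log\rho\|^2\le d/t$, and $\mathcal G(\rho)\le2\mathcal G(\mu)+2dt$. □

### 5.2 A first-order Wasserstein estimate

Pedrotti and Whalley [PW26] showed that LMC has first-order $W_2$ bias on smooth strongly log-concave targets, without any bound on third derivatives. Their proof exploits cancellations along the stationary diffusion. We need a short-time version for an arbitrary initial law and without convexity. We obtain it from the forward–backward martingale decomposition of Lyons and Zheng [LZ88].

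**Lemma 5.2.** If $\mu\in\mathcal P_2$, $m\ge1$ is an integer, and $\tau:=mh\le1/2$, then

$$W_2^2(\mu Q_h^m,\mu P_\tau)\lesssim h^2\tau\,\big(d+\tau\,\mathcal G(\mu)\big)\,.\tag{5.7}$$

*Proof.* Run the diffusion $X$ and the scheme $\hat X$ with the same initial point and the same Brownian motion. For a Lipschitz vector field $g$, put

$$A_n(g):=\sum_{k<n}\int_{kh}^{(k+1)h}[g(X_t)-g(X_{kh})]\,\mathrm dt\,.$$

Then

$$X_{nh}-\hat X_{nh}=-h\sum_{k<n}[\nabla V(X_{kh})-\nabla V(\hat X_{kh})]-A_n(\nabla V)\,.$$

By the discrete Grönwall inequality,

$$\|X_\tau-\hat X_\tau\|_{L^2}\le\mathrm e^\tau\max_{n\le m}\|A_n(\nabla V)\|_{L^2}\,.\tag{5.8}$$

Mollifications of $\nabla V$ converge to it uniformly. It therefore suffices to bound $A_n(g)$ uniformly over smooth $g$ with bounded second derivatives whose Jacobian satisfies $\|\nabla g\|_{\mathrm{op}}\le1$.

Fix $1\le n\le m$ and set $T:=nh$. For $t>0$, let $p_t$ be the density of $\mu P_t$, and let $\sigma_t:=\nabla\log p_t+\nabla V$. We use the time reversal theorem of [MNS89]; see also [HP86]. In our setting, where the drift is globally Lipschitz, it states the following. If $\int_r^T\int_{\mathcal O}\|\nabla p_t\|\,\mathrm dx\,\mathrm dt<\infty$ for all $r>0$ and all bounded open $\mathcal O$, then $\bar X_s:=X_{T-s}$ satisfies

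$$\mathrm d\bar X_s=(2\sigma_{T-s}-\nabla V)(\bar X_s)\,\mathrm ds+\sqrt2\,\mathrm d\bar B_s\,,\qquad0\le s<T\,,$$

where $\bar B$ is a Brownian motion in the filtration of $\bar X$. The hypothesis follows from (5.1) and (5.6), because $\int\|\nabla p_t\|\,\mathrm dx\le\sqrt{\mathcal I(\mu P_t)}+\sqrt{\mathcal G(\mu P_t)}$.

Let $\mathcal L:=\Delta-\langle\nabla V,\nabla\rangle$ act on each coordinate of $g$. For $0<r<t\le T$, Itô's formula in the two time directions gives

$$\begin{aligned}g(X_t)-g(X_r)&=\sqrt2\int_r^t\nabla g(X_s)\,\mathrm dB_s+\int_r^t\mathcal Lg(X_s)\,\mathrm ds\,,\\ g(X_r)-g(X_t)&=\sqrt2\int_{T-t}^{T-r}\nabla g(\bar X_s)\,\mathrm d\bar B_s+\int_r^t(\mathcal Lg+2\nabla g\,\sigma_s)(X_s)\,\mathrm ds\,.\end{aligned}$$

Subtracting these identities removes $\mathcal Lg$, and with it all second derivatives of $g$. The resulting identity extends to $r=0$, since $\int_0^T\sqrt{\mathcal I(\mu P_s)}\,\mathrm ds<\infty$ by (5.6).

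Take $r=kh$, integrate over $t\in[kh,(k+1)h]$, and sum over $k<n$. With $\chi(s):=(k+1)h-s$ on $[kh,(k+1)h)$, we obtain

$$\begin{aligned}A_n(g)={}&\frac1{\sqrt2}\int_0^T\chi(s)\,\nabla g(X_s)\,\mathrm dB_s-\frac1{\sqrt2}\int_0^T\chi(T-s)\,\nabla g(\bar X_s)\,\mathrm d\bar B_s\\&-\int_0^T\chi(s)\,(\nabla g\,\sigma_s)(X_s)\,\mathrm ds\,.\end{aligned}$$

Here $0\le\chi\le h$ and $\|\nabla g\|_{\mathrm{HS}}^2\le d$. Apply Itô's isometry to each stochastic integral in its own filtration, and Minkowski's inequality to the last term. By (5.6),

$$\|A_n(g)\|_{L^2}\le h\sqrt{2d\tau}+h\int_0^\tau\sqrt{\mathcal I(\mu P_s)}\,\mathrm ds\lesssim h\,\big(\sqrt{d\tau}+\tau\sqrt{\mathcal G(\mu)}\big)\,.$$

Together with (5.8), this proves the lemma. □

### 5.3 The final step

No further stage is available to smooth the error of the last step before the output. We therefore prove an analogue of (5.5) for $Q_h$ itself. The proof conditions on an auxiliary Gaussian observation, as in the proximal sampler [LST21].

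**Lemma 5.3.** For $\mu,\rho\in\mathcal P_2$ and $0<h\le1/2$,

$$\mathcal I(\mu Q_h)\lesssim\mathcal E:=\mathcal I(\rho)+\frac{W_2^2(\mu,\rho)}{h^2}+dh\,.\tag{5.9}$$

*Proof.* Let $\gamma:=\mathcal N(0,I_d)$. We begin with a Gaussian estimate. If $A$ is square integrable and $Z\sim\gamma$ is independent of $A$, then

$$\mathbb E\big\|\mathbb E[A-Z\mid A+Z]\big\|^2\lesssim W_2^2(\operatorname{law}A,\gamma)\,.\tag{5.10}$$

Indeed, $S:=(A+Z)/\sqrt2$ has the law of the Ornstein–Uhlenbeck process at time $\frac12\log2$, started from $A$. Its score relative to $\gamma$ is $S-\sqrt2\,\mathbb E[Z\mid S]=\mathbb E[A-Z\mid S]/\sqrt2$. Thus (5.10) is (5.5) for the target $\gamma$ and the comparison law $\gamma$.

Now assume $\mathcal I(\rho)<\infty$. Let $(X,X')$ be an optimal coupling of $\mu$ and $\rho$. Let $Z,Z'\sim\gamma$ be independent of each other and of $(X,X')$. Set $s:=2h$ and

$$Y:=X-h\nabla V(X)+\sqrt s\,Z\sim\mu Q_h\,,\qquad\xi:=X'+\sqrt s\,Z'\,.$$

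Define $A:=A_0+\zeta$, where

$$A_0:=\frac{X'-\xi}{\sqrt s}+\sqrt s\,\nabla V(\xi)\,,\qquad\zeta:=\frac{X-X'+h\,(\nabla V(\xi)-\nabla V(X))}{\sqrt s}\,.$$

These definitions give

$$\sqrt s\,(A+Z)=Y-\xi+3h\nabla V(\xi)\,,\qquad\mathbb E\|\zeta\|^2\lesssim\frac{W_2^2(\mu,\rho)}h+dh^2\le h\mathcal E\,.\tag{5.11}$$

Given $\xi$, the density of $X'$ is proportional to $\rho(x)\,\mathrm e^{-\|x-\xi\|^2/(2s)}$, and $A_0$ is an affine function of $X'$. Hence the score of $\operatorname{law}(A_0\mid\xi)$ relative to $\gamma$, evaluated at $A_0$, is

$$\sqrt s\,\big(\nabla\log\rho(X')+\nabla V(\xi)\big)\,.$$

The Gaussian Talagrand and log-Sobolev inequalities give $W_2^2(\cdot,\gamma)\le2\,\mathsf{KL}(\cdot\,\|\,\gamma)\le\mathsf{FI}(\cdot\,\|\,\gamma)$. Therefore

$$\mathbb E\,W_2^2(\operatorname{law}(A_0\mid\xi),\gamma)\le2s\,\mathcal I(\rho)+2s\,\mathbb E\|\xi-X'\|^2\lesssim h\mathcal E\,.$$

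By the estimate on $\zeta$, the same bound holds with $A$ in place of $A_0$.

The vector $Z$ is independent of $(\xi,A)$, so we may apply (5.10) conditionally on $\xi$. By (5.11), conditioning on $(\xi,A+Z)$ is the same as conditioning on $(\xi,Y)$. Jensen's inequality then gives

$$\mathbb E\big\|\mathbb E[A-Z\mid Y]\big\|^2\lesssim h\mathcal E\,.\tag{5.12}$$

The score of $\mu Q_h$ relative to $\pi$ is $\sigma(Y)=\nabla V(Y)-\mathbb E[Z\mid Y]/\sqrt s$. Also, $A_0=\sqrt s\,\nabla V(\xi)-Z'$, and $\mathbb E[Z'\mid Y]=0$ by independence. It follows that

$$\sqrt s\,\sigma(Y)=\mathbb E\big[A-Z-\zeta+\sqrt s\,(\nabla V(Y)-\nabla V(\xi))\bigm|Y\big]\,.$$

By (5.11) and (5.12), $\mathcal I(\mu Q_h)\lesssim\mathcal E+\mathbb E\|Y-\xi\|^2$. Finally, (2.3) gives $\mathcal G(\mu)\lesssim\mathcal I(\rho)+d+W_2^2(\mu,\rho)$, so

$$\mathbb E\|Y-\xi\|^2\lesssim W_2^2(\mu,\rho)+h^2\mathcal G(\mu)+dh\lesssim\mathcal E\,.\qquad□$$

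### 5.4 Summing over stages and cycles

Fix $J\ge1$ and $0<\tau\le1/4$. Stage $j$ of (1.11) lasts for time $\tau_j:=8^{-j}\tau$, so a cycle has length $L\in[\tau,8\tau/7]$. Let $\mathcal C$ be the transition kernel of one cycle.

**Lemma 5.4 (One cycle).** For $\mu\in\mathcal P_2$, put $F:=\mathcal I(\mu P_\tau)$ and $\eta:=4^{-J}\tau\,(d+F)$. Then

$$\mathcal I(\mu\mathcal C)\lesssim F+\eta\qquad\text{and}\qquad W_2^2(\mu\mathcal C,\mu P_L)\lesssim\tau^2\eta\,.\tag{5.13}$$

*Proof.* Let $\mu^j$ be the law at the start of stage $j$, so that $\mu^0=\mu$, and let $\mu^{J+1}:=\mu\mathcal C$. For $0\le j\le J$, put

$$\rho^{j+1}:=\mu^jP_{\tau_j}\,,\qquad w_{j+1}:=W_2(\mu^{j+1},\rho^{j+1})\,.$$

By (5.1) and (2.3), $\mathcal G(\mu^j)\lesssim d+\mathcal G(\mu)\lesssim d+F$. Lemma 5.2 therefore gives

$$w_{j+1}^2\lesssim(2^{-J}4^{-j}\tau)^2\,\tau_j\,(d+F)=2^{-j}\tau_j^2\,\eta\,.\tag{5.14}$$

The triangle inequality and synchronous coupling yield

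$$W_2(\mu\mathcal C,\mu P_L)\le\mathrm e^L\sum_{j=0}^Jw_{j+1}\lesssim\tau\sqrt\eta\,,$$

which is the second claim.

For $1\le j\le J-1$, apply (5.5) to $\mu^j$ with comparison law $\rho^j$. Using (5.14) and $\tau_{j-1}=8\tau_j$, we get

$$\mathcal I(\rho^{j+1})\le\mathrm e^{4\tau_j}\,\mathcal I(\rho^j)+\frac{4w_j^2}{\tau_j^2}\le\mathrm e^{4\tau_j}\,\mathcal I(\rho^j)+C\,2^{-j}\eta$$

for a universal $C$. Since $\mathcal I(\rho^1)=F$ and $\sum_j\tau_j\le1$, iteration gives $\mathcal I(\rho^J)\lesssim F+\eta$.

Stage $J$ is a single step of size $\tau_J$, and $d\tau_J\le\eta$. By Lemma 5.3,

$$\mathcal I(\mu\mathcal C)\lesssim\mathcal I(\rho^J)+\frac{w_J^2}{\tau_J^2}+d\tau_J\lesssim F+\eta\,.\qquad□$$

*Proof of Theorem 1.3.* Assume first that $\mu_0\in\mathcal P_2$. Define

$$\mu_k:=\mu_0\mathcal C^k\,,\qquad\rho_0:=\mu_0\,,\qquad\rho_{k+1}:=\mu_kP_L\,,\qquad F_k:=\mathcal I(\mu_kP_\tau)\,.$$

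Each $F_k$ is finite by (5.6). Since $L\ge\tau$, data processing gives $\mathcal H(\rho_{k+1})\le\mathcal H(\mu_kP_\tau)$. By (5.4),

$$\mathcal H(\rho_{k+1})+\frac\tau4F_k\le\mathcal H(\rho_k)+\frac{W_2^2(\mu_k,\rho_k)}\tau\,.$$

The last term vanishes for $k=0$. For $k\ge1$, Lemma 5.4 gives $W_2^2(\mu_k,\rho_k)\lesssim4^{-J}\tau^3(d+F_{k-1})$. Summing over $0\le k<M$ and using $\mathcal H\ge0$, we find

$$\sum_{k<M}F_k\le\frac{4\mathcal H(\mu_0)}\tau+C_1\,4^{-J}\tau\sum_{k<M}(d+F_k)$$

for a universal $C_1$. Take $\tau_\star:=\min\{1/4,1/(2C_1)\}$, so that the terms $F_k$ on the right can be absorbed on the left. Convexity of $\mathcal I$ and Lemma 5.4 then give

$$\mathcal I(\bar\mu_{\mathsf S^{\mathrm{cyc}}})\le\frac1M\sum_{k=1}^M\mathcal I(\mu_k)\lesssim\frac1M\sum_{k<M}F_k+\frac{d\tau}{4^J}\lesssim\frac{\mathcal H(\mu_0)}{M\tau}+\frac{d\tau}{4^J}\,.$$

For a general $\mu_0$ with $\mathcal H(\mu_0)\le K_0$, apply this bound to $\mu_0$ conditioned on the ball of radius $R$. As $R\to\infty$, the initial divergences converge to $\mathcal H(\mu_0)$, and the output laws converge in total variation. Lower semicontinuity of $\mathcal I$ proves (1.12). □

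## 6 Consequences

Taking $h=\min\{1/4,\sqrt{K_0/(dN)}\}$ in (1.5) gives

$$\mathcal R(\mathsf S_{N,h})\lesssim\frac{K_0}N+\sqrt{\frac{dK_0}N}\,.\tag{6.1}$$

In the other direction, suppose that $0<\ell\le1$ and $\nu([0,\ell])\le1/2$. Then (1.10) and Cauchy–Schwarz give

$$\mathcal R(\mathsf S)\gtrsim\frac{d\ell}{\bar n_\ell^2}\,,\qquad\text{where}\quad\bar n_\ell:=\int n_\ell\,\mathrm d\nu=1+\sum_{k=1}^{N-1}\nu\big((t_k,t_k+\ell)\big)\,.\tag{6.2}$$

*Proof of Theorem 1.1.* Put $\Lambda:=(dK_0^2/N^2)^{1/3}$. We have $\Lambda\ge\sqrt{dK_0}/N$ exactly when $K_0\ge d/N^2$.

We begin with the lower bound. The term $K_0/N$ is contained in (1.8), so it remains to obtain the larger of the other two terms.

Suppose that $K_0\ge d/N^2$, and set $\bar\omega:=\max\{\omega,1/N\}$. If $\omega>1/2$, then (1.8) gives $\mathcal R(\mathsf S)\gtrsim K_0\ge\Lambda$. Otherwise (6.2) applies with $\ell=1$ and $\bar n_1\le2N\bar\omega$. Combining it with (1.8),

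$$\mathcal R(\mathsf S)^3\gtrsim(K_0\bar\omega)^2\cdot\frac d{(N\bar\omega)^2}=\Lambda^3\,.$$

Suppose instead that $K_0<d/N^2$, and set $\ell:=N\sqrt{K_0/d}<1$. If $\nu([0,\ell])>1/2$, then (1.9) gives $\mathcal R(\mathsf S)\gtrsim K_0/\ell$. Otherwise (6.2) and $\bar n_\ell\le N$ give $\mathcal R(\mathsf S)\gtrsim d\ell/N^2$. Both quantities equal $\sqrt{dK_0}/N$.

We turn to the upper bound. For $N\le3$, it follows from (6.1). Let $N\ge4$, and let $M$ be an integer with $1\le M\le N/4$. Choose the largest $J$ with $M2^{J+1}\le N$, so that $J\ge1$ and $2^J>N/(4M)$. Append unused steps to the cyclic schedule until it has exactly $N$ steps. By Theorem 1.3,

$$\inf_{\mathsf S}\mathcal R(\mathsf S)\lesssim\frac{K_0}{M\tau}+\frac{d\tau M^2}{N^2}\,,\qquad0<\tau\le\tau_\star\,.$$

If $K_0<d/N^2$, take $M=1$ and $\tau=\tau_\star N\sqrt{K_0/d}$. The right-hand side is then of order $\sqrt{dK_0}/N$. Otherwise, take $\tau=\tau_\star$ and

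$$M=\big\lfloor\min\{(K_0N^2/d)^{1/3},\,N/4\}\big\rfloor\,.$$

The right-hand side is then $O(\Lambda+K_0/N)$. □

*Proof of Corollary 1.1.* Inverting (1.4), with $\beta$ restored, shows that for every $\varepsilon>0$ the least number of steps is of order

$$1+\frac{\beta K_0}{\varepsilon^2}+\frac{\beta^{3/2}\sqrt d\,K_0}{\varepsilon^3}+\frac{\beta\sqrt{dK_0}}{\varepsilon^2}\,.$$

When $\varepsilon^2\le\beta\min\{K_0,d\}$, the term containing $\varepsilon^{-3}$ is the largest. □

*Proof of Corollary 1.2.* Both classes contain $\mathsf S_{N,h}$, so (6.1) gives the upper bound. If $K_0\ge dN$, the lower bound follows from (1.8). Otherwise, put

$$\ell:=\sqrt{\frac{K_0}{dN}}<1\,,\qquad T:=2N\ell\,,\qquad\text{so that}\quad d\ell=\frac{2K_0}T=\sqrt{\frac{dK_0}N}\,.$$

Suppose that $\nu([0,T])>1/2$. If $T\ge1$, then $\omega\ge1/(4T)$, and (1.8) gives $\mathcal R(\mathsf S)\gtrsim K_0/T$. If $T<1$, then $K_0\le d$, and (1.9) at scale $T$ gives the same bound.

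Suppose instead that $\nu([0,T])\le1/2$. Then $t_N>2N\ell$, and (6.2) applies. For a constant step size, the step exceeds $\ell$, so the intervals in (6.2) are disjoint and $\bar n_\ell\le2$. For uniform $\nu$, we have $\bar n_\ell\le1+N\ell/t_N\le2$. In both cases $\mathcal R(\mathsf S)\gtrsim d\ell$. □

## References

[AGS08] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient flows in metric spaces and in the space of probability measures*. Second edition. Birkhäuser, 2008.

[Avg26] *Averaged LMC FI lower bound*. Manuscript. August 10, 2026.

[BCE+22] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. "Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo". COLT, 2022. arXiv:2202.05214.

[CCRZ26] F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang. "Exact simulation of diffusions and improved algorithms for log-concave sampling". 2026. arXiv:2608.05022.

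[CGLL23] S. Chewi, P. Gerber, H. Lee, and C. Lu. "Fisher information lower bounds for sampling". ALT, 2023. arXiv:2210.02482.

[Che26] S. Chewi. *Log-concave sampling*. Book draft, 2026. https://chewisinho.github.io/main.pdf.

[CW26] S. Chewi and A. Wibisono. "Complexity of non-log-concave sampling in Fisher information". 2026. arXiv:2605.15859.

[HP86] U. G. Haussmann and E. Pardoux. "Time reversal of diffusions". *Ann. Probab.* 14.4 (1986), pp. 1188–1205.

[LST21] Y. T. Lee, R. Shen, and K. Tian. "Structured logconcave sampling with a restricted Gaussian oracle". COLT, 2021.

[LZ88] T. J. Lyons and W. Zheng. "A crossing estimate for the canonical process on a Dirichlet space and a tightness result". *Astérisque* 157–158 (1988), pp. 249–271.

[MNS89] A. Millet, D. Nualart, and M. Sanz. "Integration by parts and time reversal for diffusion processes". *Ann. Probab.* 17.1 (1989), pp. 208–238.

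[MS20] M. Muratori and G. Savaré. "Gradient flows and evolution variational inequalities in metric spaces. I: structural properties". *J. Funct. Anal.* 278 (2020). arXiv:1810.03939.

[OV00] F. Otto and C. Villani. "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality". *J. Funct. Anal.* 173 (2000), pp. 361–400.

[PW26] F. Pedrotti and P. A. Whalley. "Wasserstein mixing time of the unadjusted Langevin algorithm". 2026. arXiv:2608.02430.
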